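# Short Proofs of the Zhang–Hu Theorems on Quadratic Regulation of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two theorems of Zhang and Hu on the discrete-time linear quadratic regulation problem for switched linear systems (DLQRS). The first expresses the finite-horizon value function as a minimum of finitely many quadratic forms and identifies the optimal controls. The second states that the value function converges exponentially with the horizon if the state weights are positive definite and some subsystem is stabilizable. Both are proved from the definitions, without the Bellman equation. The first follows from the classical completion of squares. The main simplification concerns the second, which is reduced to one scalar inequality valid along every trajectory, optimal or not. The resulting error bound is explicit, allows a singular terminal weight, and is attained in a scalar example.

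## 1 Introduction

The controller of a switched linear system makes two decisions at each step: which subsystem to activate and which input to apply to it. With a quadratic cost, the second decision is governed by Riccati equations, while the first ranges over exponentially many mode sequences. It is therefore important to know both the form of the optimal cost and how well a short horizon approximates a long one.

Zhang and Hu [1] answer both questions. Their structure theorem [1, Theorem 1] describes the value function and the optimal feedback through iterated Riccati mappings. Their convergence theorem [1, Theorem 2] justifies stopping the iteration early, provided that the state weights are positive definite and one subsystem is stabilizable. The first theorem has a brief inductive proof. The proof of the second is left out of [1] because of its complexity; a full treatment is given by Zhang, Hu and Abate [2].

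Two approaches to such convergence results are well established. One shows that optimal trajectories decay exponentially and then estimates the effect of lengthening or shortening them [2–4]. The other is the relaxed dynamic programming of Lincoln and Rantzer [5, 6], applied to homogeneous systems in [7]. It encloses the iterates between two multiples of a solution of the infinite-horizon Bellman equation. This is the shortest earlier argument known to us.

This paper proves both theorems of [1] at full strength. Its contribution is the convergence proof, which rests on the following observation. Follow *any* control, and subtract the cost paid so far from the optimal cost. The remainder is at most a constant times the squared norm of the current state, because one could finish with a stabilizing feedback. The next step therefore pays a fixed fraction of the remainder. The observation applies to any two horizons in either order, so a single estimate gives both sides of the error bound. Remark 3 compares this argument with the earlier ones and credits the ingredients it shares with them. For the structure theorem we give a streamlined classical argument and claim no new idea.

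Section 2 fixes the notation. The structure theorem is proved in Section 3 and the convergence theorem in Section 4; neither proof uses the other. Section 5 contains two examples, and Section 6 concludes.

## 2 Problem Formulation

Let $\mathbb M=\{1,\dots,M\}$, and consider the system

$$x(t+1)=A_{v(t)}x(t)+B_{v(t)}u(t),\qquad x(0)=z, \tag{1}$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^p$ and freely chosen mode $v(t)\in\mathbb M$. Write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^TPx$. The running cost is

$$L(x,u,i)=\|x\|_{Q_i}^2+\|u\|_{R_i}^2,\qquad Q_i\succeq0,\quad R_i\succ0,$$

and the terminal weight is $Q_f\succeq0$. All weights are symmetric.

A *control of horizon $k$* is a pair of sequences $(u,v)$ of length $k$, where $k=\infty$ is allowed. The running cost of its first $t$ steps is denoted by

$$c_t=\sum_{\tau=0}^{t-1}L(x(\tau),u(\tau),v(\tau)).$$

Its total cost is

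$$J_k(z;u,v)=c_k+\|x(k)\|_{Q_f}^2\quad(k<\infty),\qquad J_\infty(z;u,v)=\lim_{t\to\infty}c_t\in[0,\infty].$$

**Problem 1 (DLQRS problem).** Determine the value function

$$V_k(z)=\inf_{u,v}J_k(z;u,v)$$

and, for finite $k$, the controls that attain it.

In a problem with final time $N$, the function $V_k$ is the optimal cost-to-go at time $N-k$.

## 3 The Structure of the Value Function

For $i\in\mathbb M$ and $P\succeq0$, put

$$W_i(P)=R_i+B_i^TPB_i\succ0,\qquad K_i(P)=W_i(P)^{-1}B_i^TPA_i,$$

and define the Riccati mapping

$$\rho_i(P)=Q_i+A_i^TPA_i-A_i^TPB_iW_i(P)^{-1}B_i^TPA_i.$$

For all $z$ and $u$,

$$L(z,u,i)+\|A_iz+B_iu\|_P^2=\|z\|_{\rho_i(P)}^2+\|u+K_i(P)z\|_{W_i(P)}^2, \tag{2}$$

since both sides expand to $z^T(Q_i+A_i^TPA_i)z+2u^TB_i^TPA_iz+u^TW_i(P)u$. Taking $u=-K_i(P)z$ shows that $\rho_i(P)\succeq0$. We may therefore define the finite sets

$$\mathcal H_0=\{Q_f\},\qquad \mathcal H_{k+1}=\{\rho_i(P):P\in\mathcal H_k,\ i\in\mathbb M\}.$$

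**Theorem 1.** *For every finite $k\ge0$ and every $z\in\mathbb R^n$, an optimal control exists and*

$$V_k(z)=\min_{P\in\mathcal H_k}z^TPz. \tag{3}$$

*At state $z$ with $k+1$ steps left, the first moves of the optimal controls are exactly the pairs $(u,v)=(-K_{i^*}(P^*)z,\ i^*)$ with*

$$(P^*,i^*)\in\operatorname*{arg\,min}_{P\in\mathcal H_k,\ i\in\mathbb M}z^T\rho_i(P)z. \tag{4}$$

*Proof.* Given a mode sequence $v$ of length $k$, set $P_k=Q_f$ and $P_t=\rho_{v(t)}(P_{t+1})$. Summing (2) along the trajectory, with $P=P_{t+1}$ at time $t$, gives

$$J_k(z;u,v)=z^TP_0z+\sum_{t=0}^{k-1}\big\|u(t)+K_{v(t)}(P_{t+1})x(t)\big\|^2_{W_{v(t)}(P_{t+1})}.$$

The sum is nonnegative, and it vanishes exactly when $u$ is generated by the feedback $u(t)=-K_{v(t)}(P_{t+1})x(t)$. So a control is optimal if and only if $v$ minimizes $z^TP_0z$ and $u$ is this feedback. As $v$ varies, $P_0$ ranges over $\mathcal H_k$, which gives (3). For horizon $k+1$, the pair $(P_1,v(0))$ ranges over $\mathcal H_k\times\mathbb M$ and $P_0=\rho_{v(0)}(P_1)$, which gives (4). ∎

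An optimal first move followed by any optimal control for the remaining horizon is again optimal. Hence applying (4) at every step, with ties broken arbitrarily, solves the finite-horizon problem.

**Remark 1.** Summing completed squares is a classical device of linear quadratic control [8, Chapter 8]. Fixing the mode sequence first is also standard; see [4, Proposition 1]. Together they replace the Bellman recursion, differentiation and back-substitution of [1]. Little more can be removed, since the only computation, (2), is essentially the case of the theorem with one mode and one step.

## 4 Convergence of the Value Function

Throughout this section we assume:

**(A)** Every $Q_i$ is positive definite, and some subsystem $(A_s,B_s)$ is stabilizable.

These are the hypotheses of [1, Theorem 2] without the requirement $Q_f\succ0$. Choose $F$ such that $\bar A=A_s-B_sF$ has spectral radius less than one. Then the series

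$$S=\sum_{t=0}^\infty(\bar A^t)^T\big(Q_s+F^TR_sF+Q_f\big)\bar A^t \tag{5}$$

converges. Set

$$q=\min_{i\in\mathbb M}\lambda_{\min}(Q_i),\qquad \beta=\lambda_{\max}(S),\qquad \gamma=1-q/\beta. \tag{6}$$

Since $S\succeq Q_s\succeq qI\succ0$, we have $0\le\gamma<1$. We use the convention $0^0=1$.

Call $v\equiv s$, $u=-Fx$ the *fallback control*. From a state $y$, its running cost at time $t$ is $\|\bar A^ty\|^2_{Q_s+F^TR_sF}$, and its terminal cost at a finite horizon $h$ is $\|\bar A^hy\|^2_{Q_f}$. These are distinct terms in the expansion of $y^TSy$, all of whose terms are nonnegative. Thus

$$\text{over any horizon, finite or infinite, the fallback control from } y \text{ costs at most } \beta\|y\|^2. \tag{7}$$

The next lemma is the core of the argument.

**Lemma 1.** *Assume (A), and let $0\le k\le j\le\infty$ with $k$ finite. Every control of horizon at least $k$, started at $z$, satisfies*

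$$c_k\ge(1-\gamma^k)V_j(z).$$

*Proof.* Put $d_t=V_j(z)-c_t$, which is finite by (7), and let $t<k$. Following the given control for $t$ steps and the fallback control thereafter yields a control of horizon $j$. Hence $V_j(z)\le c_t+\beta\|x(t)\|^2$, that is, $d_t\le\beta\|x(t)\|^2$. Step $t$ costs at least $q\|x(t)\|^2$, so

$$d_{t+1}\le d_t-q\|x(t)\|^2\le d_t-\frac q\beta\,d_t=\gamma d_t. \tag{8}$$

Since $\gamma\ge0$, it follows that $d_k\le\gamma^kd_0=\gamma^kV_j(z)$, whatever the signs of the $d_t$. ∎

**Theorem 2.** *Assume (A). For every finite $k\ge0$, all horizons $j,m\in\{k,k+1,\dots\}\cup\{\infty\}$ and every $z\in\mathbb R^n$,*

$$|V_j(z)-V_m(z)|\le\gamma^k\max\{V_j(z),V_m(z)\}\le\beta\gamma^k\|z\|^2. \tag{9}$$

*In particular, $V_k$ converges to $V_\infty$ exponentially fast and uniformly on the unit sphere.*

*Proof.* Every control of horizon $m$ costs at least $c_k$, so Lemma 1 gives $V_m(z)\ge(1-\gamma^k)V_j(z)$. The same holds with $j$ and $m$ exchanged, which proves the first inequality. The second follows from (7). ∎

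The bound in [1] is written as $(\beta+\lambda_f^+)\alpha\gamma^k\|z\|^2$, with unspecified constants determined by the problem matrices. Inequality (9) gives such a bound with $\alpha=1$ and $\lambda_f^+=\lambda_{\max}(Q_f)$. One may ask in addition that $Q_f$ enter only through $\lambda_f^+$. This stronger form also follows from Lemma 1.

**Corollary 1.** *Assume (A). Let $\beta_0,\gamma_0$ be the constants (6) computed with $Q_f=0$ in (5), and let $\alpha=\beta_0/q$. For any terminal weight $Q_f\succeq0$, and for $j,m,k,z$ as in Theorem 2,*

$$|V_j(z)-V_m(z)|\le(\beta_0+\lambda_f^+)\,\alpha\,\gamma_0^k\|z\|^2.$$

*Proof.* The number $V=V_\infty(z)$ does not depend on $Q_f$. Applying (7) and Lemma 1 with zero terminal weight gives $V\le\beta_0\|z\|^2$, and $c_k\ge(1-\gamma_0^k)V$ for every control. In particular, $V_k(z)\ge(1-\gamma_0^k)V$.

An infinite-horizon control of finite cost $J$ has $q\|x(k)\|^2\le J-c_k$. Truncating it at time $k$ gives

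$$V_k(z)\le c_k+\lambda_f^+\|x(k)\|^2\le J+\frac{\lambda_f^+}{q}\big(J-(1-\gamma_0^k)V\big).$$

Taking the infimum over such controls, we obtain

$$(1-\gamma_0^k)V\le V_k(z)\le\big(1+\gamma_0^k\lambda_f^+/q\big)V.$$

These intervals are nested and contain $V$, so the $k$th contains both $V_j(z)$ and $V_m(z)$. Its length is at most $(q+\lambda_f^+)\alpha\gamma_0^k\|z\|^2$, and $q\le\beta_0$. ∎

**Remark 2.** The stabilizable subsystem is used only to obtain (7). Keep $Q_i\succ0$, and suppose instead that from every $y$ some infinite-horizon control costs at most $b\|y\|^2$. Because $\|x\|_{Q_f}^2\le(\lambda_f^+/q)L(x,u,i)$, each truncation of this control costs at most $\max\{1,\lambda_f^+/q\}\,b\|y\|^2$. Using it as the fallback control proves Lemma 1 and Theorem 2 with $\beta=\max\{1,\lambda_f^+/q\}\,b$. This covers systems that can be exponentially stabilized only by switching. An assumption of this type is used in [4].

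**Remark 3.** The earlier proofs also need an upper bound such as (7). The saving lies in what comes after it.

- The stability approach [2–4] uses value functions as Lyapunov functions, derives a decay estimate for the optimal states, and converts it back into an estimate on costs. In [4], the terminal weight is also restricted so that $V_k$ increases with $k$. The proof of Theorem 2 needs no optimal trajectory, no decay of the state and no monotonicity in $k$.
- To apply relaxed dynamic programming [5–7], one first establishes the Bellman equation for $V_\infty$. One then finds constants with $V_\infty(A_iz+B_iu)\le\kappa L(z,u,i)$ and $\eta V_\infty\le V_0\le\delta V_\infty$, and propagates a lower and an upper bound through the Bellman operator. The proof of Theorem 2 needs none of these preparations, and the single scalar recursion (8) replaces both inductions. It also identifies the limit as the infinite-horizon optimal cost, since $\infty$ is treated like any other horizon.

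Several ingredients are not new. A rate of the form $1-q/\beta$ appears in [3, Corollary 1]. For $j=\infty$, Lemma 1 is a trajectory counterpart of the lower bound of [5, 6] with $\eta=0$. Grüne and Rantzer [9] compare value functions of consecutive finite horizons by multiplicative inequalities. Joining an initial piece of an optimal trajectory to a stabilizing control is a standard step in the analysis of predictive control; see Grüne [10]. The simplification here comes from applying that step to an arbitrary control, tracking $V_j(z)-c_t$, and allowing $j$ to be either the longer or the shorter horizon.

## 5 Examples

### 5.1 Example 1

The bound (9) can be attained. Take $n=p=M=1$, $A_1=a\in(0,1)$, $B_1=0$, $Q_1=R_1=1$, $Q_f=0$ and $F=0$. Then $q=1$, $\beta=1/(1-a^2)$ and $\gamma=a^2$. The optimal input is zero, so

$$V_\infty(z)-V_k(z)=\sum_{t\ge k}a^{2t}z^2=\beta\gamma^kz^2.$$

Both inequalities in (9) are thus equalities for $j=\infty$ and $m=k$.

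### 5.2 Example 2

Even with $Q_f\succ0$, the value functions need not be monotone in the horizon. Take $n=2$, $p=M=1$, $a\in(0,1)$, $B_1=0$, $R_1=1$ and

$$A_1=a\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q_1=(1-a^2)I,\qquad Q_f=\begin{bmatrix}3/2&0\\0&1/2\end{bmatrix}.$$

The optimal input is again zero, and the running costs add up to $(1-a^{2k})\|z\|^2$. Adding the terminal cost gives

$$V_k(z)=\|z\|^2+\tfrac12(-a^2)^k(z_1^2-z_2^2).$$

Whenever $z_1^2\ne z_2^2$, the values alternate around their limit. A proof of the full convergence theorem must therefore control errors of both signs, which the exchange of $j$ and $m$ does in Theorem 2.

## 6 Conclusion

Both theorems of Zhang and Hu can be read off from the cost of an arbitrary control. Writing that cost as a sum of squares gives the finite-horizon value function and all optimal controls. When the running state weights are positive definite and one subsystem is stabilizable, comparing its partial sums with the optimal cost gives exponential convergence, with the explicit bound $\beta(1-q/\beta)^k\|z\|^2$.
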